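\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PU}{\mathbb{P}_{\mathrm{true}}}
\newcommand{\EU}{\mathbb{E}_{\mathrm{true}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1.}\ }

\title{Wasserstein-based Projections onto Arbitrary Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

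\begin{abstract}
Constrained methods for inverse problems need the projection onto the set of true signals, which is known only through samples. Heaton, Wu Fung, Lin, Osher, and Yin learn this projection by alternately training a 1-Lipschitz critic and taking an anchored gradient step. They prove convergence, without a rate, when the set is convex, each critic is trained exactly, and the distribution of every iterate projects exactly onto the true distribution. We remove all three hypotheses. With capped steps, small random perturbations, and a growing penalty, we prove an explicit mean square error bound for every compact set and every true distribution on it. With finitely many true samples, the method attains the minimax rate. For convex sets, the original step size gives mean square error $O(1/k)$, even with convex critics that achieve only a fixed fraction of the optimal loss. Examples show that the modifications are needed.
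\end{abstract}

\section{Introduction}
In an inverse problem, a signal $u^\star\in\R^n$ must be estimated from noisy measurements $b\approx A(u^\star)$. Prior knowledge often takes the form of a set $\M$ of plausible signals, informally called the data manifold. Given a fidelity term $\ell$, this leads to the problem
\begin{equation}\label{eq:vp}
\min_{u\in\M}\ \ell(A(u),b).
\end{equation}
First-order methods for \eqref{eq:vp} call the projection $P_\M$ at each iteration. Usually, however, $\M$ is available only as the support of a distribution $\PU$ that can be sampled.

Heaton, Wu Fung, Lin, Osher, and Yin \cite{WP} introduced Wasserstein-based projections (WPs) for this situation. Starting from a noisy signal $u^1\sim\PP^1$, their method generates iterates $u^k\sim\PP^k$. Their main theorem states that $u^k\to P_\M(u^1)$ in mean square, provided the supports are bounded, the anchoring weights satisfy standard conditions, and
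\begin{itemize}
\item[(H1)] the set $\M$ is convex;
\item[(H2)] $(P_\M)_\#\PP^k=\PU$ for every $k$;
\item[(H3)] each training problem is solved exactly over all nonnegative 1-Lipschitz functions.
\end{itemize}
Each hypothesis is restrictive. Curved manifolds violate (H1), and so does the support of a training set. Hypothesis (H2) is an exact identity between the noisy and true distributions, imposed on iterates that the user does not control. Numerical training violates (H3), and a small loss does not by itself control the gradients that the method uses. This raises the following question:
\begin{center}
\textit{Can WPs learn the projection onto any compact set, from mismatched data and inexact training?}
\end{center}

\paragraph{Contribution}
We show that they can. For every compact $\M$, every $\PU$ with support $\M$, and every $\PP^1$ with bounded support and bounded density, our main result (Theorem \ref{thm:main}) gives
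\begin{equation}\label{eq:intro}
\E\|u^k-P_\M(u^1)\|^2\le C\Big(\frac1{k^2}+\sum_{j<k}\eta_j\Big)
\end{equation}
for standard parameter choices. The constant does not depend on $\M$ or $\PU$. The explicit error $\eta_j$ is made as small as desired by choosing the penalty, perturbation, and training accuracy at stage $j$. To our knowledge, this is the first projection guarantee for WPs that assumes none of (H1)--(H3). It yields the minimax rate for learning $P_\M$ from finitely many samples (Theorem \ref{thm:samples}). For convex sets we obtain convergence to $P_\M(u^1)$ with a rate, using the original step size and without (H2) or (H3). That result (Theorem \ref{thm:convex}) contains the main theorem of \cite{WP}.

\paragraph{Outline}
Section \ref{sec:wp} presents the method, and Section \ref{sec:conv} states the results. Section \ref{sec:related} compares them with earlier work. Section \ref{sec:ex} gives examples on necessity and sharpness, and Section \ref{sec:concl} concludes.

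\section{Wasserstein-based Projections}\label{sec:wp}
This section recalls the training loss of \cite{WP}, explains what replaces convexity in our analysis, and states the algorithm.

\subsection{Projection Background}
Write $d(u)=\min_{y\in\M}\|u-y\|$, and let $P_\M(u)$ be the minimizer when it is unique. Let $\Gamma$ be the set of nonnegative 1-Lipschitz functions on $\R^n$, whose elements we call critics. Write $\EU$ for integration against $\PU$ and $B(u,r)$ for a closed ball. Fix $p\ge1$. If $v^k$ is the random signal presented to the critic at stage $k$, the loss of \cite{WP} with penalty $\tau_k>0$ is
\begin{equation}
L_k(f)=\EU[f+\tau_kf^p]-\E f(v^k).
\end{equation}
Under (H2), $d$ minimizes this loss \cite{WP,LOS}. The projection is then recovered from the identity $P_\M(u)=u-d(u)\nabla d(u)$.

\subsection{Motivation}
For nonconvex $\M$, a relaxed projection can expand distances, so the usual fixed point arguments do not apply. We track instead the \emph{excess}
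\begin{equation}\label{eq:excess}
X(u)=\|u^1-u\|+d(u)-d(u^1)\ge0.
\end{equation}
It is the extra length needed to travel from $u^1$ to $\M$ by way of $u$. Moving $u$ toward $u^1$ cannot increase $X$. Moving $u$ toward a nearest point of $\M$ cannot increase it either, unless the step overshoots. Both facts hold for every compact set, and they suggest capping the step at the estimated distance.

\subsection{Algorithm}
Fix $\mu_1,\mu_2\ge0$ with $0<\mu_1+\mu_2<2$, anchoring weights $\gamma_k\in(0,1]$, and radii $\sigma_k\in[0,1]$. Algorithm \ref{alg} uses one of the step sizes
\begin{align}
\lambda_k&=\mu_1\beta_k+\mu_2J_k(v^k),\label{eq:orig}\\
\lambda_k&=\min\{\mu_1\beta_k+\mu_2J_k(v^k),\ J_k(v^k)\}.\label{eq:cap}
\end{align}
The first is the rule of \cite{WP}. The two coincide when $\mu_1=0$ and $\mu_2\le1$. As in \cite{WP}, the gradient is taken to be zero where it does not exist. The convex set $\B$ is a known range for the signals, such as a box of admissible pixel values.

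\begin{algorithm}[h]
\caption{Perturbed Wasserstein-based projection}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $u^1\sim\PP^1$.
\FOR{$k=1,2,\ldots$}
\STATE $v^k\leftarrow u^k+\sigma_k\xi^k$, with $\xi^k$ drawn independently and uniformly from $B(0,1)$
\STATE Train a critic $J_k\in\Gamma$ on the loss $L_k$, and set $\beta_k\leftarrow(\E J_k(v^k)-\EU J_k)_+$
\STATE $g^k\leftarrow P_\B\big(v^k-\lambda_k\nabla J_k(v^k)\big)$
\STATE $u^{k+1}\leftarrow\gamma_ku^1+(1-\gamma_k)g^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 4 is performed once, offline. A new signal is processed with the stored pairs $(J_k,\beta_k)$, which we treat as deterministic by conditioning on the training data. Random perturbations appear in the experiments of \cite{WP}, though not in its analysis. We measure the quality of training by the gap
\begin{equation}
\varepsilon_k=L_k(J_k)-\inf_{f\in\Gamma}L_k(f).
\end{equation}

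\begin{remark}
The gap includes the optimization error and the error from restricting $\Gamma$ to a class of networks. It also covers sampling of the noisy signals. Replacing the law of $v^k$ by an empirical measure changes $L_k$, uniformly on $\Gamma$, by at most the Wasserstein-1 distance between the two.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We first state our two assumptions and a result on a single critic, and then the convergence theorems. The proofs are in Appendix \ref{sec:proofs}.

\begin{assumption}\label{as:bdd}
The sets $\M=\operatorname{supp}(\PU)$ and $\operatorname{supp}(\PP^1)$ lie in a compact convex set $\B$ of diameter at most one.
\end{assumption}

This is only a boundedness condition, since the signals and penalties can be rescaled. The second assumption concerns only the stages at which no perturbation is used.

\begin{assumption}\label{as:noise}
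If $\sigma_k=0$, then $\varepsilon_k=0$ and, almost surely, either $u^k\in\M$ or $J_k$ is differentiable at $u^k$.
\end{assumption}

\begin{remark}\label{rem:stall}
The proof in \cite{WP} identifies each critic with $d$, which for convex $\M$ implies Assumption \ref{as:noise}. Some such condition is needed. If $\M=\{0\}\subset\R$ and $u^1=1$, then $J_k(u)=(1-|u-1|)_+$ is an exact minimizer, and the unperturbed iterates never move.
\end{remark}

The penalty determines the scale at which the loss resolves $\M$. Define
\begin{equation}
\pi(r)=\inf_{y\in\M}\PU[B(y,r)],\qquad \rho(\tau)=\inf\{r>0:\tau r^{p-1}\pi(r)\ge4\},
\end{equation}
with $\inf\emptyset=\infty$. Covering $\M$ by finitely many balls of radius $r/2$ centered in $\M$ shows that $\pi(r)>0$. Hence $\rho(\tau)\to0$ as $\tau\to\infty$, for \emph{every} $\PU$. The error of stage $k$ is
\begin{equation}
\eta_k=h_k+\sigma_k+t_k,\qquad\text{where}\quad h_k=\max_{\M}J_k,\qquad t_k=\Big(\frac{n\varepsilon_k}{\sigma_k}\Big)^{1/4},
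\end{equation}
and $t_k=0$ when $\sigma_k=0$. Our first theorem turns a small loss into an accurate gradient step.

\begin{theorem}\label{thm:critic}
Under Assumptions \ref{as:bdd} and \ref{as:noise}, for every $k$,
\begin{equation}\label{eq:h}
h_k\le\max\{2\rho(\tau_k),\varepsilon_k\}.
\end{equation}
Moreover, with probability at least $1-4t_k$,
\begin{equation}\label{eq:land}
d\big(v^k-J_k(v^k)\nabla J_k(v^k)\big)\le6\eta_k.
\end{equation}
\end{theorem}

Since $J_k\le d+h_k$, this step nearly reaches $\M$ along a path of nearly minimal length.

To describe the whole iteration, put $\kappa=(\mu_1+\mu_2)(2-\mu_1-\mu_2)\in(0,1]$. Set $a_1=b_1=1$ and
\begin{equation}
a_{k+1}=\gamma_k+(1-\gamma_k)(1-\mu_2)_+a_k,\qquad b_{k+1}=\gamma_k^2+(1-\gamma_k)^2b_k.
\end{equation}
The iteration error and the accumulated learning error are
\begin{equation}
R_k=\min\{a_k^2,\ 2b_k/\kappa\},\qquad H_k=\sum_{j<k}\eta_j.
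\end{equation}
If $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, as assumed in \cite{WP}, then $R_k\to0$ by Lemma \ref{lem:xu}. For $\gamma_k=1/k$, induction gives $b_{k+1}=1/k$ and, when $\mu_2>0$, also $a_{k+1}\le1/(k\min\{\mu_2,1\})$.

\begin{theorem}[Convergence for Compact Sets]\label{thm:main}
Suppose Assumptions \ref{as:bdd} and \ref{as:noise} hold, and run Algorithm \ref{alg} with step size \eqref{eq:cap}. The following hold for every $k$.
\begin{itemize}
\item[(i)] We have $\E\,d(u^k)^2\le R_k+22H_k$. Also, with probability at least $1-4H_k$,
\begin{equation}\label{eq:main1}
\|u^1-u^k\|+d(u^k)\le d(u^1)+8H_k.
\end{equation}
\item[(ii)] If $P_\M(u^1)$ is almost surely unique, then
\begin{equation}\label{eq:main2}
\E\|u^k-P_\M(u^1)\|^2\le2R_k+22H_k+2\omega(8H_k),
\end{equation}
where $\omega$ depends only on $\M$ and $\PP^1$, and $\omega(s)\downarrow\omega(0)=0$ as $s\downarrow0$.
\item[(iii)] If $\PP^1$ has a bounded density $q$, then $P_\M(u^1)$ is almost surely unique and
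\begin{equation}\label{eq:main3}
\E\|u^k-P_\M(u^1)\|^2\le2R_k+(22+64\Theta)H_k,\qquad
\Theta=\sum_{i=1}^n\int_{\R^{n-1}}\operatorname*{ess\,sup}_{x_i}q(x)\,\mathrm dx_{-i}.
\end{equation}
\end{itemize}
\end{theorem}

Here $x_{-i}$ denotes the coordinates other than $x_i$. The constant $\Theta$ is finite and does not involve $\M$. For the uniform distribution on a cube of diameter one, $\Theta=n^{3/2}$.

\begin{remark}\label{rem:schedule}
Given a tolerance $\Delta\in(0,1]$, take $\sigma_j=\Delta/j^2$, choose $\tau_j$ with $\rho(\tau_j)\le\sigma_j$, and train until $\varepsilon_j\le\sigma_j^5/n$. Then $\eta_j\le4\sigma_j$ by \eqref{eq:h}, so $H_k\le7\Delta$ for all $k$. With $\gamma_k=1/k$ and $\mu_2>0$, the error in \eqref{eq:main3} is $O(k^{-2}+\Delta)$. It tends to zero as $k\to\infty$ and $\Delta\to0$, with no relation required between the two.
\end{remark}

With exact training, no error accumulates if (H2) holds for the input distribution alone.

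\begin{corollary}\label{cor:exact}
In the setting of Theorem \ref{thm:main}(ii), suppose $\sigma_k=0$ for all $k$ and $(P_\M)_\#\PP^1=\PU$. Then, for any penalties $\tau_k>0$, we have $\E\|u^k-P_\M(u^1)\|^2\le R_k$.
\end{corollary}

Theorem \ref{thm:main} applies to empirical measures, because their supports are compact. For $\alpha>0$ and $c_0\in(0,1/4]$, let $\mathcal P$ be the class of distributions on $\B$ with $\pi(r)\ge c_0r^\alpha$ for $r\in(0,1]$. This is a common condition in support estimation, with $\alpha$ playing the role of an intrinsic dimension.

\begin{theorem}[Finite Samples]\label{thm:samples}
Fix a distribution $\PP^1$ on $\B$ with bounded density, and let $\PU\in\mathcal P$. Run the method of Theorem \ref{thm:main} with $\PU$ replaced by the empirical measure of $N$ independent samples. Use $p=1$, $\tau_j\ge4N$, and any schedule with $R_k+H_k\le N^{-1/\alpha}$. Then, averaging also over the samples,
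\begin{equation}\label{eq:upper}
\E\|u^k-P_\M(u^1)\|^2\le C(c_0,\alpha)(1+\Theta)N^{-1/\alpha}.
\end{equation}
Conversely, there is $c>0$ such that, for all large $N$, every possibly randomized estimator $T$ computed from the samples and $u^1$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\PU\in\mathcal P}\E\|T-P_\M(u^1)\|^2\ge cN^{-1/\alpha}.
\end{equation}
\end{theorem}

An empirical measure has $\pi\ge1/N$, so here $\rho(\tau_j)=0$. Remark \ref{rem:schedule} therefore gives a suitable schedule without knowledge of $\PU$.

For convex sets the cap can be dropped, and early errors are forgotten.

\begin{theorem}[Convergence for Convex Sets]\label{thm:convex}
Suppose Assumption \ref{as:bdd} holds and $\M$ is convex. Run Algorithm \ref{alg} with step size \eqref{eq:orig}, and set $\delta_k=\E\|u^k-P_\M(u^1)\|^2$.
\begin{itemize}
\item[(i)] Suppose Assumption \ref{as:noise} holds. Let $\zeta_k=\sigma_k+\sqrt{n(h_k+\varepsilon_k)/\sigma_k}$, where $0/0=0$ and $h/0=\infty$ for $h>0$. For an absolute constant $C$,
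\begin{equation}\label{eq:cvx}
\delta_{k+1}\le(1-\gamma_k)^2\delta_k+C(\gamma_k^2/\kappa+\zeta_k).
\end{equation}
Thus $\delta_k\to0$ if $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, and $\zeta_k=o(\gamma_k)$. If $\zeta_k\le\gamma_k^2$ for all $k$, then $\delta_k=O(b_k/\kappa)$.
\item[(ii)] Suppose instead that $\sigma_k=0$, each $J_k$ is convex, and $\nabla J_k$ denotes a measurable choice of subgradient. Let $\theta\in(0,1]$. If $L_k(J_k)\le\theta\inf_\Gamma L_k$ and $\tau_k\gamma_k^p\pi(\gamma_k)\ge1$ for all $k$, then
\begin{equation}\label{eq:weak}
\delta_k\le\frac{122\,b_k}{\kappa\theta^2}.
\end{equation}
\end{itemize}
\end{theorem}

The optimal loss is nonpositive, so (ii) asks each critic to achieve only a fraction $\theta$ of it. The bound \eqref{eq:weak} does not depend on the dimension.

\begin{remark}
In the setting of \cite{WP}, we have $J_k=d$ and $\zeta_k=0$. Let $D=\operatorname{ess\,sup}d(u^1)$. It is shown there that $\delta_k\le\delta_1$, so $\beta_k\le D$. The gradient step ends within $|d(u^k)-\lambda_k|$ of $\M$, and induction gives $d(u^k)\le2D$. Thus $P_\B$ is inactive if $\B$ is chosen large enough before rescaling. Part (i) therefore recovers the main theorem of \cite{WP} and adds a rate, which is $O(1/k)$ for $\gamma_k=1/k$.
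\end{remark}

\section{Related Works}\label{sec:related}
The closest work is \cite{WP}, from which we take the loss, the anchored update, and the step size \eqref{eq:orig}. Four other lines of work are relevant.

\subsection{Adversarial Regularizers}
Lunz, \"Oktem, and Sch\"onlieb \cite{LOS} introduced the push forward hypothesis and showed that it makes $d$ an optimal critic. Convex critics were proposed in \cite{ACR}. Shumaylov et al.\ \cite{AWCR} use weakly convex critics to accommodate nonconvex manifolds, and rely on the same hypothesis to connect the loss with $d$. Theorem \ref{thm:critic} dispenses with it and also controls the gradients of inexact critics.

\subsection{Optimal Transport}
Milne, Bilocq, and Nachman \cite{TTC} move a distribution along the gradients of exact Kantorovich potentials. They prove geometric decay of the Wasserstein-1 distance as long as no step overshoots, and in \cite{MBN} they recover the transport map from a potential when the target has codimension at least two. Their goal is to match $\PU$, and the resulting map generally differs from $P_\M$. Our proof of Theorem \ref{thm:critic} uses the classical structure of transport rays \cite{EG}. It includes a quantitative form of the fact, used in \cite{TTC}, that short steps along rays preserve absolute continuity.

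\subsection{Learning Projections from Samples}
Permenter and Yuan \cite{PY} analyze diffusion samplers under the hypothesis that the denoiser is an approximate projection. Chen and Slep\v{c}ev \cite{CS} give a different loss whose exact population minimizer is the projection onto a smooth manifold, in a tube narrower than its reach. They also report finite-sample Hausdorff accuracy that is quadratic in the covering radius. Our results need neither smoothness nor positive reach, and they do not exploit smoothness when it is present.

Chazal, Cohen-Steiner, and M\'erigot \cite{CCM} proved that projections onto compact sets are $1/2$-H\"older stable in $L^1$ under Hausdorff perturbations; see \cite{CDM} for related integral bounds on subdifferentials. Lemma \ref{lem:near} follows their idea of restricting a convex potential to lines. It gives a mean square bound on all approximate nearest points at once, which the iteration requires. The estimator in Theorem \ref{thm:samples} approximates the nearest neighbor map, and the exponent in \eqref{eq:upper} is the one their stability result suggests.

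\subsection{Anchored Iterations}
Line 6 of Algorithm \ref{alg} is due to Halpern \cite{Hal}. For nonexpansive maps, both convergence \cite{Xu} and residual rates \cite{Lieder} are known, and \cite{BGBS} gives rates for projecting onto intersections of convex sets. The maps considered here need not even be continuous.

\section{Illustrations}\label{sec:ex}
This section examines the role of each modification and the sharpness of the bounds. For simpler numbers, we do not always scale the examples to diameter one.

\subsection{Penalty}
With a fixed penalty, the method can fail whenever the push forward identity does.

\begin{proposition}\label{prop:tau}
Under Assumption \ref{as:bdd}, let $\M$ be a Lebesgue-null subset of the interior of $\B$, with $P_\M(u^1)$ almost surely unique. Suppose $p>1$, $\tau_k\equiv\tau$, $\varepsilon_k=0$, $0<\sigma_k\to0$, and $\gamma_k\to0$. If $u^k\to P_\M(u^1)$ in probability, with either step size, then $(P_\M)_\#\PP^1=\PU$.
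\end{proposition}

\subsection{Step Size}
Without the cap, even the ideal critic $J_k=d$ can fail. Take $\sigma_k=0$, $\mu=(1/2,0)$, and $\gamma_k=1/(10k)$; the last two are the values in the tomography experiments of \cite{WP}. Let $\M=[-3,-1]\cup\{0\}$ and $\B=[-3,6]$, and let $\PP^1$ be uniform on $\{1/4,6\}$. The signal $u^1=1/4$ projects to $0$, but $\lambda_1=25/16$ gives $u^2<-1$. Suppose this signal satisfies $u^k\le-0.6$. Since $\lambda_k=\beta_k/2\ge d(u^k)/4$, we get $g^k\le-0.7$, and so $u^{k+1}\le-0.6$. The signal never returns.

\subsection{Accumulated Error}
The term $H_k$ in \eqref{eq:main3} cannot be replaced by one of smaller order, or by one that vanishes as $k\to\infty$. Let $\PU$ and $\PP^1$ be uniform on $\{-1,1\}$ and $[-1,1]$. Take $\mu=(0,1)$, $\gamma_k\le1/4$, and $J_k=d$, which is optimal by symmetry. Let $\sigma_1=s$ and $\sigma_k=0$ afterward, so $H_k=s$ for $k\ge2$. With probability $s/4$, the first perturbation changes the sign of the signal. All later iterates then stay within $1/2$ of the wrong point, and the mean square error exceeds $s/2$.

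\subsection{Iteration Rate}
Let $\M=\{0\}\subset\R$, $J_k=d$, and $\sigma_k=0$. If $\mu_1=0$, rule \eqref{eq:cap} gives exactly $u^k=a_ku^1$. If $\mu_2=0$, fix $k$, and let $u^1=1$ with probability $1/(4k)$ and $u^1=0$ otherwise. With either rule, every step has length at most $1/(2k)$. Hence $\E|u^k|^2\ge1/(16k)$. Both orders $k^{-2}$ and $k^{-1}$ in $R_k$ are therefore attained, as is the rate in Theorem \ref{thm:convex}.

\subsection{Training Error}
The exponent $1/4$ in Theorem \ref{thm:critic} is optimal. Let $\PU$ be uniform on $\{\pm e_1\}\subset\R^2$, let $u^1=0$, and let $\sigma_1=s^2$ with $s$ small. By symmetry, $d$ minimizes $L_1$. Let $\vartheta(v)\in[0,\pi]$ be the angle between $(1-|v_1|,v_2)$ and $e_1$, and set
\[
J_1=\min\Big\{d,\ d-s^2(d-1+s^3)+\tfrac s2\operatorname{dist}(\vartheta,s^5\mathbb Z)\Big\}.
\]
The second entry is the smaller only where $d>1-s^3$. There its gradient has orthogonal components of sizes $1-s^2$ and $s/(2d)$. So $J_1\in\Gamma$ and $h_1=0$. On $B(0,s^2)$ we have $0\le d-(1-|v_1|)\le s^4$, and hence $d-J_1\le s^2(2s^3-|v_1|)_+$. This gives $\varepsilon_1/\sigma_1=O(s^4)$. The strip $|v_1|\le s^3/2$ has probability of order $s$, and on it the second entry is the smaller. There the step in \eqref{eq:land} misses $\M$ by a distance of order $s$. An exponent above $1/4$ would make both $t_1$ and $\eta_1$ of order $o(s)$, a contradiction.

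\section{Conclusion}\label{sec:concl}
WPs can learn the projection onto any compact set, with no matching condition between the noisy and true distributions and with inexact training. The error bound is explicit and leads to the minimax rate in the number of true samples.

Some questions remain. The exponent on the training gap is sharp for a single critic, but we have not shown it to be sharp in \eqref{eq:main3}. We do not bound the work needed to train a network to a given gap. Finally, as in \cite{WP}, the guarantees concern inputs drawn from $\PP^1$. Since $\PP^1$ no longer has to project onto $\PU$, it can now be chosen to cover the inputs that a solver for \eqref{eq:vp} produces.

\appendix
\section{Proofs}\label{sec:proofs}
Each result is recalled briefly before it is proved. When a single stage is considered, we omit its index and write $w=\nabla J(v)$, so $\|w\|\le1$. All iterates $u^k$ lie in $\B$, and applying $P_\B$ does not increase the distance to any point of $\B$.

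We use two known facts. The first appears in the proof of the main theorem of \cite{WP}. If $Y$ is a bounded random variable with mean $m$ and $\Lambda=\mu_1m+\mu_2Y$, then expanding gives
\begin{equation}\label{eq:var}
\E[\Lambda(2Y-\Lambda)]=\kappa m^2+\mu_2(2-\mu_2)\operatorname{Var}Y\ge\kappa m^2.
\end{equation}
The second is the following lemma.

\begin{lemma}[\cite{Xu}]\label{lem:xu}
Let $\gamma_k\in(0,1]$ with $\sum_k\gamma_k=\infty$. If $x_k\ge0$ and $x_{k+1}\le(1-\gamma_k)x_k+o(\gamma_k)$, then $x_k\to0$.
\end{lemma}

\medskip\noindent{\bf Theorem \ref{thm:critic}.}
\textit{The bound \eqref{eq:h} holds, and \eqref{eq:land} holds with probability at least $1-4t_k$.}

\begin{proof}
We bound the critic on $\M$ (Step 1) and compare it with its largest 1-Lipschitz extension from $\M$ (Step 2). We then show that their gradients are usually close (Step 3), which gives \eqref{eq:land} (Step 4).

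\step1 We have $J\le d+h$. The inequality $L(J)\le L(d)+\varepsilon$ therefore gives
\begin{equation}\label{eq:basic}
\EU[J+\tau J^p]\le\E[J(v)-d(v)]+\varepsilon\le h+\varepsilon.
\end{equation}
Suppose $h>2\rho(\tau)$ and put $r=h/2$. Then $J\ge r$ on the ball of radius $r$ about a point of $\M$ where $J=h$. Since $r^{p-1}\pi(r)$ is nondecreasing, $\tau\EU J^p\ge\tau r^p\pi(r)\ge4r=2h$. So $h\le\varepsilon$, which proves \eqref{eq:h}. We also record a consequence of \eqref{eq:basic}:
\begin{equation}\label{eq:beta}
\E\,d(v)-\varepsilon\le\beta\le\E\,d(v)+h.
\end{equation}

\step2 Define
\[
K(x)=\min_{y\in\M}\{J(y)+\|x-y\|\},\qquad e=K-J.
\]
Then $K\in\Gamma$, $K=J$ on $\M$, $e\ge0$, and $d\le K\le d+h$. Consequently
\begin{equation}\label{eq:e}
\E\,e(v)=L(J)-L(K)\le\varepsilon,\qquad \E|J(v)-d(v)|\le h+\varepsilon.
\end{equation}
Let $f$ be 1-Lipschitz and differentiable at $x$. If $f(x)-f(y)=\|x-y\|>0$, then $f$ has slope one on the segment from $y$ to $x$, and so
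\begin{equation}\label{eq:ray}
\nabla f(x)=\frac{x-y}{\|x-y\|}.
\end{equation}
This applies to $K$ at any point $x\notin\M$ of differentiability, with $y$ any minimizer defining $K(x)$.

Suppose $\varepsilon=0$. Then $J(v)=K(v)$ almost surely. On the event $v\notin\M$, the critic is almost surely differentiable at $v$, by Rademacher's theorem if $\sigma>0$ and by Assumption \ref{as:noise} otherwise. Hence \eqref{eq:ray} applies to $J$, and $\|v-J(v)w-y\|=J(y)\le h$. If $v\in\M$, then $d(v-J(v)w)\le J(v)\le h$. This settles the case $\varepsilon=0$. The claim is trivial for $t\ge1$, so we assume from now on that $\sigma>0$ and $0<t<1$.

\step3 Let $\mathcal D$ be the set of points outside $\M$ at which $J$ and $K$ are both differentiable, and let
\[
\mathcal G=\{x\in\mathcal D:\langle\nabla J(x),\nabla K(x)\rangle\ge1-t^2\}.
\]
Condition on $u$ and suppose $d(u)\ge2\sigma$. Put $l=t\sigma/(2n)$, $U=B(u,\sigma)$, and $V=B(u,\sigma-l)\cap\mathcal D$. Then $d\ge\sigma$ on $U$, and $U\setminus\mathcal D$ is null. For $s\in[0,l]$, define $\Psi_s:V\to U$ by $\Psi_s(x)=x-s\nabla K(x)$.

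Let $x,x'\in V$, and let $y$ attain $K(x)$. Since $\|x-y\|\ge\sigma$,
\[
K(x')\le J(y)+\|x'-y\|\le K(x)+\langle\nabla K(x),x'-x\rangle+\frac{\|x'-x\|^2}{2\sigma}.
\]
Adding the inequality with $x$ and $x'$ exchanged gives $\langle\nabla K(x)-\nabla K(x'),x-x'\rangle\le\|x-x'\|^2/\sigma$. It follows that $\|\Psi_s(x)-\Psi_s(x')\|\ge(1-l/\sigma)\|x-x'\|$. Thus, for every Borel set $W$,
\begin{equation}\label{eq:vol}
\vol(W)\ge(1-l/\sigma)^n\vol(\Psi_s^{-1}(W)).
\end{equation}
In particular, $\Psi_s(x)\in\mathcal D$ for almost every pair $(x,s)$. The point $\Psi_s(x)$ lies on the segment from $x$ to $y$, so for such pairs \eqref{eq:ray} gives $\nabla K(\Psi_s(x))=\nabla K(x)$. Therefore
\[
-\frac{\mathrm d}{\mathrm ds}e(\Psi_s(x))=1-\langle\nabla J,\nabla K\rangle(\Psi_s(x))\ge t^2\,\mathbf 1[\Psi_s(x)\notin\mathcal G].
\]
Integrating over $s$ and $x$, and using $e\ge0$, we find $s\in[0,l]$ such that
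\[
\vol(\Psi_s^{-1}(\mathcal G\cap U))\ge\vol(V)-\frac1{t^2l}\int_Ue.
\]
Apply \eqref{eq:vol} with $W=\mathcal G\cap U$, and note that $\vol(V)=(1-l/\sigma)^n\vol(U)$. This yields
\[
\PP[v\notin\mathcal G\mid u]\le1-(1-l/\sigma)^{2n}+\frac{\E[e(v)\mid u]}{t^2l}\le t+\frac{\E[e(v)\mid u]}{t^2l}.
\]
By \eqref{eq:e} and $\varepsilon=t^4\sigma/n$, the event $\{d(u)\ge2\sigma,\ v\notin\mathcal G\}$ has probability at most $3t$.

\step4 Markov's inequality gives $\PP[e(v)>t]\le\varepsilon/t\le t$. So, with probability at least $1-4t$, we have $e(v)\le t$ and either $d(u)<2\sigma$ or $v\in\mathcal G$. In the first case,
\[
d(v-J(v)w)\le2d(v)+h\le6\sigma+h.
\]
In the second case, let $y$ attain $K(v)$ and put $r=\|v-y\|\le2$. Then $y=v-r\nabla K(v)$ and $\|w-\nabla K(v)\|\le\sqrt2\,t$. Also $|J(v)-r|=|J(y)-e(v)|\le h+t$. Hence $\|v-J(v)w-y\|\le h+4t$. Both bounds are at most $6\eta$.
\end{proof}

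The next lemma converts a small excess into a small error. For $x\in\B$ with a unique projection, define
\[
S(x,s)=\max\{\|y-P_\M(x)\|^2:\ y\in\M,\ \|x-y\|\le d(x)+s\},\qquad\omega(s)=\E\,S(u^1,s).
\]

\begin{lemma}\label{lem:near}
If $P_\M(u^1)$ is almost surely unique, then $\omega(s)\downarrow\omega(0)=0$ as $s\downarrow0$. If $\PP^1$ has a bounded density, then uniqueness holds almost surely and $\omega(s)\le4\Theta s$.
\end{lemma}

\begin{proof}
Compactness gives $S(x,s)\downarrow0$, and dominated convergence proves the first claim. For the second, consider the convex function
\[
\varphi(x)=\max_{y\in\M}\Big\{\langle x,y\rangle-\tfrac12\|y\|^2\Big\}=\tfrac12\big(\|x\|^2-d(x)^2\big).
\]
If $x\in\B$, $y\in\M$, and $\|x-y\|\le d(x)+s$, then $\|x-y\|^2-d(x)^2\le2s$. Hence
\begin{equation}\label{eq:subg}
\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle-s\qquad\text{for all }x'\in\R^n.
\end{equation}
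Taking $s=0$ shows that $P_\M(x)$ is unique and equals $\nabla\varphi(x)$ wherever $\varphi$ is differentiable, and so almost everywhere.

Fix $i$ and $x_{-i}$, and let $\psi(r)$ be the value of $\varphi$ at $x_i=r$. Let $I$ be an interval of length at most one containing the $i$th coordinates of all points of $\M$. For $a\in I$, set
\[
F_a(r)=\sup_{r'\in\R}\{\psi(r)+a(r'-r)-\psi(r')\}\in[0,\infty].
\]
This is convex in $a$. At a point of differentiability, it vanishes for $a=\psi'(r)$, and by \eqref{eq:subg} it is at most $s$ for $a=y_i$. It is therefore at most $s$ between these two values, and
\begin{equation}\label{eq:line}
|y_i-\psi'(r)|^2\le2\int_I|a-\psi'(r)|\,\mathbf 1[F_a(r)\le s]\,\mathrm da.
\end{equation}
The right side does not depend on $y$.

For fixed $a$, the function $F_a$ is either identically infinite, or nonnegative and convex with derivative $\psi'-a$. In the latter case, its total variation on the interval $\{F_a\le s\}$ is at most $2s$. By Tonelli's theorem, the integral over $r$ of the right side of \eqref{eq:line} is at most $4s$. Now bound $q$ by its essential supremum on the line, integrate over $x_{-i}$, and sum over $i$. This gives $\omega(s)\le4\Theta s$.
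\end{proof}

\medskip\noindent{\bf Theorem \ref{thm:main}.}
\textit{With step size \eqref{eq:cap}, we have $\E\,d(u^k)^2\le R_k+22H_k$, and \eqref{eq:main1}--\eqref{eq:main3} hold under their respective hypotheses.}

\begin{proof}
We control the excess (Step 1) and the distance to $\M$ (Step 2), and then combine the two (Step 3). Fix $k$. We may assume $H_k\le1$, since otherwise all claims are trivial. Then $\varepsilon_j\le t_j$ for $j<k$. Let $G$ be the event that \eqref{eq:land} holds at every stage $j<k$. By Theorem \ref{thm:critic}, $\PP[G]\ge1-4H_k$.

\step1 Consider a stage $j<k$ on the event $G$. Since $0\le\lambda\le J(v)$, the point $v-\lambda w$ is within $J(v)-\lambda$ of $v-J(v)w$. Thus
\begin{equation}\label{eq:dg}
d(g)\le J(v)-\lambda+6\eta,\qquad\|u^1-g\|\le\|u^1-u\|+\sigma+\lambda.
\end{equation}
Adding these and using $J(v)\le d(u)+\eta$ gives $X(g)\le X(u)+8\eta$. The anchoring step moves $g$ straight toward $u^1$. It decreases the distance to $u^1$ by its length, and increases $d$ by at most that length. So $X(u^{j+1})\le X(u^j)+8\eta_j$. Since $X(u^1)=0$, this proves \eqref{eq:main1} on $G$.

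\step2 Put $\nu=(1-\mu_2)_+$. Rule \eqref{eq:cap} gives $J(v)-\lambda=(\nu J(v)-\mu_1\beta)_+$, and \eqref{eq:beta} gives $\beta\ge\E\,d(u)-\eta$. Since $\mu_1<2$, it follows from \eqref{eq:dg} that, on $G$,
\[
d(g)\le\big(\nu d(u)-\mu_1\E\,d(u)\big)_++9\eta.
\]
Comparing $u^{j+1}$ with a nearest point of $g^j$ shows that $d(u^{j+1})\le\gamma_j+(1-\gamma_j)d(g^j)$.

For $j\le k$, define $Y_j=\mathbf 1_G\,(d(u^j)-9H_j)_+$ and $m_j=\E Y_j$. Then $m_j\le\E\,d(u^j)$, and $d(u^j)\le Y_j+9H_j$ on $G$. The preceding bounds give
\[
Y_{j+1}\le\gamma_j+(1-\gamma_j)Z_j,\qquad Z_j=(\nu Y_j-\mu_1m_j)_+=(Y_j-\mu_1m_j-\mu_2Y_j)_+.
\]
Since $Y_1\le1$ and $Z_j\le\nu Y_j$, induction gives $Y_k\le a_k$. Also $\E Z_j\le m_j$, and \eqref{eq:var} gives $\E Z_j^2\le\E Y_j^2-\kappa m_j^2$. Completing the square,
\begin{align*}
\E Y_{j+1}^2&\le(1-\gamma_j)^2\E Y_j^2+\gamma_j^2+2\gamma_j(1-\gamma_j)m_j-\kappa(1-\gamma_j)^2m_j^2\\
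&\le(1-\gamma_j)^2\E Y_j^2+2\gamma_j^2/\kappa.
\end{align*}
Hence $\E Y_k^2\le2b_k/\kappa$, and so $\E Y_k^2\le R_k$.

\step3 If $r\in[0,1]$, $r'\ge0$, and $r\le r'+9H_k$, then $r^2\le(r')^2+18H_k$. Use this on $G$ with $r=d(u^k)$ and $r'=Y_k$, and use $d(u^k)\le1$ off $G$. This gives $\E\,d(u^k)^2\le R_k+22H_k$.

Next let $y$ be a nearest point of $u^k$ in $\M$. On $G$, Step 1 gives $\|u^1-y\|\le d(u^1)+8H_k$, so
\[
\|u^k-P_\M(u^1)\|\le Y_k+\sqrt{S(u^1,8H_k)}+9H_k.
\]
The same argument now gives \eqref{eq:main2}. Lemma \ref{lem:near} supplies the properties of $\omega$ and the bound \eqref{eq:main3}.
\end{proof}

\medskip\noindent{\bf Corollary \ref{cor:exact}.}
\textit{If $\sigma_k\equiv0$ and $(P_\M)_\#\PP^1=\PU$, the mean square error is at most $R_k$.}

\begin{proof}
Put $z=P_\M(u^1)$. We show by induction that $H_k=0$, starting from $H_1=0$. If $H_k=0$, then \eqref{eq:main1} shows that, almost surely, every nearest point of $u^k$ is also a nearest point of $u^1$. It therefore equals $z$, and $J_k(u^k)\le d(u^k)+J_k(z)$. Since $z\sim\PU$ and $\varepsilon_k=0$, the first inequality in \eqref{eq:basic} gives $\EU J_k^p=0$. By continuity $h_k=0$, so $H_{k+1}=0$. Finally, $\|u^k-z\|=d(u^k)$, and Theorem \ref{thm:main}(i) applies.
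\end{proof}

\medskip\noindent{\bf Theorem \ref{thm:samples}.}
\textit{The upper bound \eqref{eq:upper} and the lower bound \eqref{eq:lower} hold.}

\begin{proof}
We compare the sample set with $\M$ (Step 1), and then use Le Cam's two-point method (Step 2).

\step1 Let $\M_N\subseteq\M$ be the set of samples. Conditionally on them, \eqref{eq:main3} gives
\[
\E\|u^k-P_{\M_N}(u^1)\|^2\le(22+64\Theta)N^{-1/\alpha}.
\]
Let $D(x)$ be the distance from $P_\M(x)$ to $\M_N$. Then $\|x-P_{\M_N}(x)\|\le d(x)+D(x)$. For fixed $x$, the definition of $\mathcal P$ gives $\PP[D(x)\ge r]\le\exp(-c_0Nr^\alpha)$. Put $s=(c_0N)^{-1/\alpha}$ and split according to $js\le D(x)<(j+1)s$. By Lemma \ref{lem:near},
\[
\E\|P_{\M_N}(u^1)-P_\M(u^1)\|^2\le\sum_{j\ge0}\exp(-j^\alpha)\,\omega((j+1)s)\le4\Theta s\sum_{j\ge0}(j+1)\exp(-j^\alpha).
\]
The two estimates prove \eqref{eq:upper}.

\step2 Since $\PP^1$ has a density, there is an interior point $o$ of $\B$ such that the distribution function of the first coordinate of $u^1$ has positive derivative at $o_1$. Choose $r>0$ with $y_\pm=o\pm re_1\in\B$. Let $N$ be large enough that $s=N^{-1/\alpha}\le r$. Let $Q_0$ be uniform on $\{y_-,y_+\}$, and obtain $Q_1$ by moving mass $1/(4N)$ from $y_-$ to $y'=y_-+se_1$.

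Both distributions lie in $\mathcal P$. Indeed, a ball of radius less than $s$ about $y'$ has $Q_1$-mass at least $1/(4N)\ge c_0s^\alpha$, and every other ball centered in the relevant support has mass at least $1/4$.

The two sets of $N$ samples can be coupled to agree with probability at least $3/4$. We use the same $u^1$ and the same auxiliary randomness in both cases. On the slab $o_1<x_1<o_1+s/2$, the two projections are $y_+$ and $y'$, which are at least $r$ apart. The two risks of any estimator therefore sum to at least
\[
\frac34\cdot\frac{r^2}2\cdot\PP^1[o_1<x_1<o_1+s/2].
\]
By the choice of $o$, this is at least a positive constant times $s$ for large $N$.
\end{proof}

\medskip\noindent{\bf Theorem \ref{thm:convex}.}
\textit{For convex $\M$ and step size \eqref{eq:orig}, the bounds \eqref{eq:cvx} and \eqref{eq:weak} hold under their respective hypotheses.}

\begin{proof}
We derive one inequality for the anchoring step (Step 1), and apply it to general critics (Step 2) and convex critics (Step 3). Put $z=P_\M(u^1)$.

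\step1 Convexity gives $\langle u^1-z,P_\M(g)-z\rangle\le0$, so $\langle u^1-z,g-z\rangle\le d(g)$. Expanding the square yields
\begin{equation}\label{eq:anchor}
\delta_{k+1}\le\gamma^2+2\gamma(1-\gamma)\E\,d(g)+(1-\gamma)^2\E\|g-z\|^2.
\end{equation}
We will also use that, for all real $c$ and $m$,
\begin{equation}\label{eq:square}
2c\gamma(1-\gamma)m-\kappa(1-\gamma)^2m^2\le c^2\gamma^2/\kappa.
\end{equation}

\step2 In this step, all implicit constants are absolute. We may assume $\zeta\le1$, since $\delta_{k+1}\le1$. Put $\bar\varepsilon=h+\varepsilon$, so that $\bar\varepsilon\le\sigma\zeta^2/n\le\zeta$. Let $m=\E\,d(v)$ and $\Lambda=\mu_1m+\mu_2d(v)$. By \eqref{eq:beta} and \eqref{eq:e}, $\E|\lambda-\Lambda|\le2\bar\varepsilon$. On $\B+B(0,1)$ we have $d\le2$ and $J\le3$. Hence
\[
\E\lambda^2\le\E\Lambda^2+O(\zeta),\qquad\E\,d(g)\le m+\E\lambda\le3m+O(\zeta).
\]
We claim that
\begin{equation}\label{eq:claim}
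\E\langle\lambda w,v-z\rangle\ge\E[\Lambda d(v)]-O(\zeta).
\end{equation}

If $\sigma=0$, then $\bar\varepsilon=0$ and $\lambda=\Lambda$ almost surely. Outside $\M$, \eqref{eq:ray} gives $w=\nabla d(v)$. On $\M$, the critic attains its minimum, so $w=0$. The claim follows from the convexity of $d$.

If $\sigma>0$, let $\phi=\mu_1(\beta J-md)+\mu_2(J^2-d^2)/2$. This function is $O(1)$-Lipschitz on $\B+B(0,1)$. Moreover, $\E|\phi(v)|=O(\bar\varepsilon)$ and $\nabla\phi(v)=\lambda w-\Lambda\nabla d(v)$ almost surely. Condition on $(u^1,u)$, put $l=\sigma\zeta/n$, and define $\chi(x)=\min\{1,(\sigma-\|x-u\|)/l\}$ on $B(u,\sigma)$. This cutoff vanishes on the boundary, is $1/l$-Lipschitz, and differs from one on a fraction at most $nl/\sigma=\zeta$ of the ball. Integrating $\chi\nabla\phi$ by parts gives
\[
\E\big\|\E[\nabla\phi(v)\mid u^1,u]\big\|\le\E|\phi(v)|/l+O(\zeta)=O(\zeta).
\]
Since $\|u-z\|\le1$ and $\|v-u\|\le\sigma$, we obtain $|\E\langle\nabla\phi(v),v-z\rangle|=O(\zeta)$. Together with $\langle\nabla d(v),v-z\rangle\ge d(v)$, this proves \eqref{eq:claim}.

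Now $\E\|v-z\|^2\le\delta_k+\sigma^2$. So \eqref{eq:claim} and \eqref{eq:var} give
\[
\E\|g-z\|^2\le\delta_k-\E[\Lambda(2d(v)-\Lambda)]+O(\zeta)\le\delta_k-\kappa m^2+O(\zeta).
\]
Substituting into \eqref{eq:anchor} and using \eqref{eq:square} with $c=3$ proves \eqref{eq:cvx}. Its two consequences follow from Lemma \ref{lem:xu} and from the recursion for $b_k$.

\step3 Here $v=u$. Let $m=\E J(u)$. Since $L(J)\le\theta L(d)$,
\[
m\ge\theta\,\E\,d(u)+\EU[J+\tau J^p].
\]
Thus $\beta=m-\EU J$ and $\tau\EU J^p\le\beta\le1$, where the last bound uses the diameter of $\B$. If $h>2\gamma$, then $J>\gamma$ on a ball of radius $\gamma$ centered in $\M$. This would give $\tau\EU J^p>\tau\gamma^p\pi(\gamma)\ge1$. Hence $h\le2\gamma$.

Let $\Lambda=\mu_1m+\mu_2J(u)$. Then $0\le\lambda\le\Lambda\le\lambda+2h$ and $\E\lambda\le2m$. Convexity of $J$ gives $\langle w,u-z\rangle\ge J(u)-h$. By \eqref{eq:var},
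\[
\E\|g-z\|^2\le\delta_k-\E[\Lambda(2J(u)-\Lambda)]+8hm\le\delta_k-\kappa m^2+16\gamma m.
\]
Also $\E\,d(g)\le\E\,d(u)+\E\lambda\le3m/\theta$. Applying \eqref{eq:anchor} and \eqref{eq:square} with $c=11/\theta$ gives
\[
\delta_{k+1}\le(1-\gamma_k)^2\delta_k+\frac{122\,\gamma_k^2}{\kappa\theta^2}.
\]
Since $\delta_1\le1$, induction proves \eqref{eq:weak}.
\end{proof}

\medskip\noindent{\bf Proposition \ref{prop:tau}.}
\textit{With a fixed penalty and the stated hypotheses, convergence to $P_\M(u^1)$ forces $(P_\M)_\#\PP^1=\PU$.}

\begin{proof}
Suppose $z=P_\M(u^1)$ does not have law $\PU$. Then some $f\in\Gamma$ satisfies $\E f(z)>\EU f$. Since $p>1$, after multiplying $f$ by a small constant we have $\EU[f+\tau f^p]-\E f(z)=-2c<0$. The variables $v^k$ are bounded and converge to $z$ in probability. So $L_k(J_k)\le L_k(f)\le-c$ for large $k$, and therefore $\E J_k(v^k)\ge\beta_k\ge c$.

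Also $\tau\EU J_k^p\le\beta_k\le2$, so $J_k(v^k)\le C:=2+(2/\tau)^{1/p}$. With either step size,
\[
\lambda_k\ge\min\{1,\ \mu_1c/C+\mu_2\}\,J_k(v^k).
\]
Thus $\lambda_k$ is uniformly bounded, and its mean stays away from zero.

On the other hand, $v^k\notin\M$ almost surely, so Step 2 of the proof of Theorem \ref{thm:critic} gives $\|\nabla J_k(v^k)\|=1$. Since $\gamma_k\to0$, we have $g^k\to z$ in probability. With probability tending to one, $g^k$ then lies in the interior of $\B$, in which case $\lambda_k=\|g^k-v^k\|$. Hence $\lambda_k\to0$ in probability, a contradiction.
\end{proof}

\end{document}
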